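# On the Existence of Consistent Algorithms for Non-decomposable Performance Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

General consistency results for non-decomposable performance measures assume that the measure is a continuous function of the confusion matrix. This excludes measures with hard constraints, such as recall at a fixed precision, and leaves open which measures can be learned at all. We answer this question for any number of classes, with no assumption on the distribution. First, for every bounded Borel performance measure, we identify an *essential value* that no algorithm can be guaranteed to exceed, and which may lie far below the Bayes value. A plug-in algorithm attains it, given the class proportions and the linear relations among the class-conditional distributions. Second, for every measure defined by a formula in arithmetic operations, roots, logarithms, exponentials and comparisons, we give a finite-dimensional condition that is necessary and sufficient for a universally consistent algorithm to exist. Whenever any algorithm is universally consistent for such a measure, a plug-in algorithm is. For semi-algebraic measures, the condition is decidable. For example, precision at recall at least 0.9 can be learned consistently, while recall at precision at least 0.9 cannot.

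## 1 Introduction

Classifiers are often judged by a nonlinear function of their confusion matrix, such as the F-measure or the geometric mean of the true positive rate (TPR) and true negative rate (TNR). Narasimhan, Vaish and Agarwal [1] showed that thresholding a class probability estimate is consistent for a broad family of such measures. Their theorem needs a continuous measure, together with conditions on the distribution. Many measures in use are discontinuous. Examples are recall at a required precision [12], Neyman–Pearson criteria [10, 11], and accuracy under a fairness requirement (see Table 1). For these, a classifier that narrowly misses the requirement is not nearly optimal.

In this paper, we ask for which performance measures a consistent algorithm exists, and whether plug-in algorithms suffice when one does. We do not assume continuity, monotonicity or convexity.

The answer rests on determining what a learner can control *exactly*. It can impose linear relations on its own prediction probabilities, for instance by never predicting some class or by ignoring the instance. The distribution imposes further linear relations. We show that there is nothing else: in all remaining directions, an adversary can make the confusion matrix of the learned classifier absolutely continuous, while keeping the law of the class probabilities fixed (in the binary case, the whole optimal ROC curve). This gives a formula for the best attainable value of any measure (Theorem 2). A dimension argument then determines when that value can be reached with no knowledge of the distribution, and yields the characterization (Theorem 6).

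Table 1: Some consequences of the characterization (details in Section 5).

| Measure | Does a universally consistent algorithm exist? |
|---|---|
| Precision, macro-precision, macro-F$_1$ | Yes |
| Precision, subject to recall $\ge\beta$ | If and only if $\beta<1$ |
| Recall, subject to precision $\ge\alpha$, where $\alpha\in(0,1]$ | No |
| Recall, subject to precision $>\alpha$ | Yes |
| Recall of class $K$, subject to recall $\ge\beta_k$ on each class $k<K$ | If and only if $\sum_k\beta_k<1$ |
| Accuracy, subject to demographic parity gap $\le\gamma$ | If and only if $\gamma>0$ |
| Exact match of predicted and true class proportions | Only with known proportions |

**Related Work.** Consistency is known for the F-measure [1, 2], linear-fractional measures [3], continuous monotone measures under continuous distributions [1], and several multiclass families [4]. Finite-sample guarantees appear in [6, 8, 9]. The view of the problem as optimization over a convex set of confusion matrices of randomized classifiers is taken from [4]. Singh and Khim [7] describe the optimal classifier for every monotone binary measure, but their regret bounds need Lipschitz and margin conditions. Narasimhan et al. [5] handle constraints, with a violation that tends to zero rather than being zero. Rigollet and Tong [10] meet a single Neyman–Pearson constraint exactly by tightening its empirical version, and our algorithm generalizes this pessimism. Woodworth et al. [13] relax exact fairness constraints because a sample cannot verify them. We know of no earlier necessary and sufficient condition for a consistent algorithm to exist.

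Identifying exact properties of a distribution in the limit goes back to Cover [14] and Dembo and Peres [15]. Our lower bound combines Steinhaus's convolution argument with the cube measures used to define null sets in Banach spaces (see [16]).

**Organization.** Section 2 sets up the problem and the algorithm. Section 3 determines the attainable value of an arbitrary measure, and Section 4 proves the characterization. Section 5 applies it. Proofs of the lemmas are in the Appendix.

## 2 Preliminaries

**Problem Setup.** Let $\mathcal X$ be an uncountable standard Borel space, such as $\mathbb R^d$. There are $K\ge2$ labels and $L\ge2$ possible predictions. We write $\Delta_K$ for the probability simplex, $\Delta_{K\times L}$ for the nonnegative $K\times L$ matrices with entries summing to 1, and $|\cdot|$ for the entrywise $\ell_1$ norm.

For a distribution $D$ on $\mathcal X\times[K]$, let $\eta(x)\in\Delta_K$ be the vector of class probabilities. We call the law of $\eta(x)$ the *posterior law* of $D$. A (randomized) classifier is a Borel map $h:\mathcal X\to\Delta_L$, and a constant classifier is called a *coin*. The confusion matrix of $h$ is
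$$C_D[h]=\mathbf E_x\big[\eta(x)h(x)^\top\big]\in\Delta_{K\times L}.$$
A learning algorithm maps an iid sample $S$ of size $n$, together with independent internal randomness, to a classifier $\widehat h_S$. We require $\widehat h_S(x)$ to be jointly Borel in all its inputs.

**Performance measures and $\Psi$-consistency.** A performance measure is any Borel function $\Psi:\Delta_{K\times L}\to[0,1]$. A hard constraint is expressed by setting $\Psi=0$ wherever the constraint is violated or undefined. Other undefined ratios are read as 0. Put
$$\mathcal P_D[h]=\Psi(C_D[h]),\qquad \mathcal P_D^*=\sup_h\mathcal P_D[h].$$
An algorithm *attains* a value $f$ at $D$ if $\mathbf P(\mathcal P_D[\widehat h_S]>s)\to1$ for every $s<f$. It is *consistent* at $D$ if it attains $\mathcal P^*_D$, and *universally consistent* if this holds at every $D$.

**Signatures.** The *signature* of $D$ is $\theta_D=(p,V)$, where $p=\mathbf E[\eta(x)]$ and $V$ is the smallest linear subspace containing $\eta(x)$ almost surely. Equivalently, $V$ is spanned by the vectors $z(B)=\mathbf E[\eta(x)\mathbf 1(x\in B)]$, for Borel $B$. If all classes occur and their conditional distributions are linearly independent, then $V=\mathbb R^K$.

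We identify subspaces with their orthogonal projection matrices. Then $\Theta=\{(p,V):p\in\Delta_K\cap V\}$ is a compact semi-algebraic set, of dimension at most $K-1+K^2/4<K^2$.

**The essential value.** Let $\mathcal W$ be the set of nonzero subspaces $W\subseteq\mathbb R^L$ that are spanned by $W\cap\Delta_L$. The lines in $\mathcal W$ correspond to coins. For $W\in\mathcal W$ and $\theta=(p,V)$, define
$$Z_D(W)=\{C_D[h]: h\text{ takes values in }W\},$$
$$A(\theta,W)=\{C\in\mathbb R^{K\times L}: C\mathbf 1=p,\ \text{columns of }C\text{ lie in }V,\ \text{rows of }C\text{ lie in }W\}.$$
The affine space $A(\theta,W)$ has direction $V\otimes W_0$, where $W_0=\{w\in W:\mathbf 1^\top w=0\}$. We equip it with its own Lebesgue measure, which is a point mass in dimension 0. Define
$$e_D(W)=\operatorname*{ess\,sup}_{C\in Z_D(W)}\Psi(C),\qquad \mathcal P^{\rm ess}_D=\sup_{W\in\mathcal W}e_D(W)\ \le\ \mathcal P^*_D .$$

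**Finite distributions and tables.** We identify a distribution on $m$ instances with its matrix $E\in\Delta_{K\times m}$ of joint probabilities. A classifier is then a *table*: an $m\times L$ matrix $T$ with rows in $\Delta_L$. Its confusion matrix is $ET$.

**Lemma 1 (Basic properties).**

1. $Z_D(W)$ is a convex subset of $A(\theta_D,W)$ with nonempty interior in that space. Hence, if $\Psi>s$ on a nonempty relatively open subset of $Z_D(W)$, then $e_D(W)>s$.
2. $\theta_D$, $Z_D(W)$, $e_D(W)$, $\mathcal P^{\rm ess}_D$ and $\mathcal P^*_D$ depend only on the posterior law of $D$.
3. For a finite distribution $E$, $e_E(W)$ is the essential supremum of $\Psi(ET)$ when the rows of $T$ are independent and uniform on $W\cap\Delta_L$.

**The plug-in algorithm.** A class probability estimation (CPE) algorithm is *$L_1$-consistent* at $D$ if its output $\widehat\eta:\mathcal X\to\Delta_K$ satisfies $\mathbf E_x|\widehat\eta(x)-\eta(x)|\to0$ in probability. CPE algorithms that are $L_1$-consistent at every $D$ exist on $\mathbb R$ [17], and hence on $\mathcal X$, which is Borel isomorphic to $\mathbb R$.

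Let $\rho_n=n^{-1/4}$. Fix Borel partitions of $\Delta_K$ into $m_n\le n^{1/4}$ cells, with maximal diameter $\delta_n\to0$. Like the algorithm of [1], Algorithm 1 post-processes $\widehat\eta$ on held-out data. It uses a table in place of a threshold, and a worst-case value in place of the empirical one.

---

**Algorithm 1** Robust Plug-in Classifier for $\Psi$

1. **Input:** a sample $S$ of size $n$, and a set $\widehat\Theta\subseteq\Theta$ of candidate signatures.
2. Split $S$ into halves $S_1,S_2$. Learn $\widehat\eta$ from $S_1$, and partition $\mathcal X$ into the preimages under $\widehat\eta$ of the $m_n$ cells.
3. Let $\widehat E\in\Delta_{K\times m_n}$ hold the frequencies of the (label, cell) pairs in $S_2$.
4. Let $\mathcal E$ be the set of $E'\in\Delta_{K\times m_n}$ with $|E'-\widehat E|\le\rho_n$ such that, for some $(p',V')\in\widehat\Theta$, $E'\mathbf 1=p'$ and the columns of $E'$ lie in $V'$.
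5. Choose a distribution $\pi$ over tables that maximizes $\inf_{E'\in\mathcal E}\mathbf E_{T\sim\pi}\Psi(E'T)$ to within $1/n$. If $\mathcal E$ is empty, use any fixed table.
6. **Output:** draw $T\sim\pi$, and let $\widehat h_S(x)$ be the row of $T$ for the cell of $x$.

---

In the *pure* version of the algorithm, $\pi$ is restricted to point masses. Our sets $\widehat\Theta$ will come from a countable collection. Step 5 therefore has countably many possible inputs, and we fix its choice for each in advance, which ensures measurability.

## 3 The Attainable Value of an Arbitrary Performance Measure

Our first result shows that the limit of learning is the essential value.

**Theorem 2 (Attainable value).** Let $\Psi$ be any performance measure.

1. For every learning algorithm and every probability measure $\nu$ on $\Delta_K$, there is a distribution $D$ with posterior law $\nu$ such that, at every sample size, $\mathcal P_D[\widehat h_S]\le\mathcal P^{\rm ess}_D$ almost surely.
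2. If the CPE algorithm is $L_1$-consistent at $D$, and $\widehat\Theta=\{\theta_D\}$ with probability tending to 1, then Algorithm 1 satisfies $\liminf_n\mathbf E\,\mathcal P_D[\widehat h_S]\ge\mathcal P^{\rm ess}_D$.

Consequently, some algorithm is consistent at all distributions with a given signature if and only if $\mathcal P^{\rm ess}_D=\mathcal P^*_D$ for all of them.

Part 1 holds even for algorithms that know $\nu$. The distributions used to prove it have atomless marginals, so their Bayes value is the same over deterministic classifiers [21]. Our impossibility results therefore also hold in the deterministic setting of [1].

The proof uses three lemmas, of which the first is the main construction. Fix a Borel identification of $\mathcal X$ with the torus $(\mathbb R/\mathbb Z)^2$, and let $\lambda$ be the uniform measure. For a classifier $h$, let $W(h)\in\mathcal W$ be the smallest subspace that contains $h(x)$ for $\lambda$-almost every $x$.

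**Lemma 3 (A random distribution that smooths every classifier).** Let $\nu$ be a posterior law, with signature $\theta$. There is a measurable family of distributions $D_\xi$, indexed by a random variable $\xi$, with the following properties. Each $D_\xi$ has posterior law $\nu$, and its marginal has a $\lambda$-density with values in $[1/2,3/2]$. For every classifier $h$, the law of $C_{D_\xi}[h]$ is absolutely continuous on $A(\theta,W(h))$.

Since all the $D_\xi$ are dominated by one measure, no finite sample can undo this smoothing.

**Lemma 4 (Bound for an arbitrary algorithm).** Run a learning algorithm on a sample whose size is $n$ with probability $2^{-n}$, with instances drawn from $\lambda$ and independent uniform labels. Let $\mu$ be the law of $W(\widehat h_S)$. Suppose that a distribution $D_0$ satisfies $e_{D_0}(W)\le s$ for $\mu$-almost every $W$. Then there is a $D$ with the same posterior law as $D_0$ such that, at every sample size, $\mathcal P_D[\widehat h_S]\le s$ almost surely under $D$.

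The third lemma says that tables can imitate any classifier without leaving its subspace. Let $E_n$ be the population counterpart of $\widehat E$, so that the output of Algorithm 1 has confusion matrix $E_nT$.

**Lemma 5 (Approximation by plug-in classifiers).** Suppose that the CPE algorithm is $L_1$-consistent at $D$, and that $\mathbf P(\theta_D\in\widehat\Theta)\to1$. Then $\mathbf P(E_n\in\mathcal E)\to1$. Moreover, for each $W\in\mathcal W$ and $C\in Z_D(W)$, there are tables $T_n$ with rows in $W$, depending on $S_1$, such that $\sup_{E'\in\mathcal E}|E'T_n-C|\to0$ in probability.

*Proof of Theorem 2.* Part 1 is Lemma 4, applied to any $D_0$ with posterior law $\nu$ and to $s=\mathcal P^{\rm ess}_{D_0}$.

For part 2, fix $W$ and $s<e_D(W)$, and let $k=\dim A(\theta_D,W)$. The boundary of a convex set is null. So by the Lebesgue differentiation theorem, $Z_D(W)$ contains a $k$-dimensional simplex on which the mean of $\Psi$ exceeds $s$. Apply Lemma 5 to its vertices to get tables $T_{n,0},\dots,T_{n,k}$. Let $\pi_n$ be the law of a uniformly random convex combination of these tables.

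When $\widehat\Theta=\{\theta_D\}$, the matrices $E'T_{n,j}$ lie in $A(\theta_D,W)$ for all $E'\in\mathcal E$. They converge in probability to the vertices, uniformly in $E'$. The uniform distribution on a full-dimensional simplex depends continuously, in total variation, on its vertices. Hence, with probability tending to 1,
$$\inf_{E'\in\mathcal E}\mathbf E_{T\sim\pi_n}\Psi(E'T)>s\qquad\text{and}\qquad E_n\in\mathcal E .$$
On this event, the $\pi$ chosen in Step 5 satisfies $\mathbf E_{T\sim\pi}\Psi(E_nT)>s-1/n$. As $\Psi$ is bounded, $\liminf_n\mathbf E\,\mathcal P_D[\widehat h_S]\ge s$. This proves part 2.

For the last assertion, necessity follows from part 1 and Lemma 1(2). Sufficiency follows from part 2, since the regret is nonnegative and its expectation tends to 0. $\square$

## 4 A Characterization of the Measures that Admit Consistent Algorithms

We now remove the knowledge of the signature. This raises a new difficulty. A sample reveals the signature only approximately, while both $\Psi$ and the right subspace $W$ may depend on its exact value.

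**Assumption T.** We call $\Psi$ *tame* if it is definable in an o-minimal expansion of the real field. We fix such an expansion and call its definable sets tame.

By Wilkie's theorem [19], this covers every finite formula built from arithmetic operations, roots, logarithms, exponentials, maxima and indicators of inequalities. We use the following standard facts [18].

- **(T1)** Tame sets are Borel. Sets defined from tame sets by first-order formulas are tame.
- **(T2)** A nonempty tame set $Y$ satisfies $\dim(\overline Y\setminus Y)<\dim Y$, and so $\dim\overline Y=\dim Y$. If $Y\subseteq Y'$ are tame and $Y'\neq\emptyset$, the points of $Y$ that are not interior to $Y$ relative to $Y'$ form a set of dimension less than $\dim Y'$. (Apply the first statement to $Y'\setminus Y$.)
- **(T3)** A tame subset of an affine space differs from its interior by a null set. A tame set of dimension $k$ carries a probability measure that vanishes on all tame sets of smaller dimension. (Both follow from cell decomposition. For the second, pull back a density on $\mathbb R^k$ to a $k$-dimensional cell.)

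**Stability.** We treat two targets together. Throughout this section, $f_D$ denotes either $\mathcal P^*_D$ for all $D$, or $\mathcal P^{\rm ess}_D$ for all $D$. Put $m=K2^L$.

Let $\Theta'\subseteq\Theta$, and let $E\in\Delta_{K\times m}$ have $\theta_E\in\Theta'$. We call $E$ *stable in $\Theta'$* if for every $s<f_E$ there are $W\in\mathcal W$, $C\in Z_E(W)$ and $r>0$ such that
$$\Psi(C')>s\quad\text{whenever }\ \theta'\in\Theta',\ \ |\theta'-\theta_E|<r,\ \ C'\in\Delta_{K\times L}\cap A(\theta',W),\ \ |C'-C|<r. \tag{1}$$
Define a decreasing sequence of closed sets by $\Theta_0=\Theta$ and
$$U_i=\{\theta_E:\ E\in\Delta_{K\times m},\ \theta_E\in\Theta_i,\ E\text{ is not stable in }\Theta_i\},\qquad \Theta_{i+1}=\overline{U_i}.$$
If $\Psi$ is tame, then so is $E\mapsto f_E$. For the essential value this uses (T3), which turns "positive measure" into "nonempty interior". By (T1), all the sets $U_i$ and $\Theta_i$ are then tame.

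Let $\widehat\theta$ be the estimate of the signature given by Lemma 8 below. We run Algorithm 1 with
$$\widehat\Theta=\{\theta'\in\Theta_j:|\theta'-\widehat\theta|\le\rho_n\}, \tag{2}$$
where $j\le K^2$ is the largest index for which this set is nonempty. If there is none, we take $\widehat\Theta=\emptyset$.

**Theorem 6 (Characterization).** Let $\Psi$ be tame. The following are equivalent.

- **(a)** Some learning algorithm attains $f_D$ at every distribution $D$.
- **(b)** There is a countable family $\mathcal W'\subseteq\mathcal W$ such that $f_E=\sup_{W\in\mathcal W'}e_E(W)$ for every $E\in\Delta_{K\times m}$.
- **(c)** $\Theta_{K^2}=\emptyset$.
- **(d)** The pure version of Algorithm 1, with $\widehat\Theta$ as in (2) and any CPE algorithm, attains $f_D$ at every $D$ at which the CPE algorithm is $L_1$-consistent.

In particular, a universally consistent algorithm exists if and only if, for some countable $\mathcal W'\subseteq\mathcal W$,
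$$\sup_T\Psi(ET)\;=\;\sup_{W\in\mathcal W'}\ \operatorname*{ess\,sup}_{T\in(W\cap\Delta_L)^m}\Psi(ET)\qquad\text{for all }E\in\Delta_{K\times m}.$$

We need two further lemmas.

**Lemma 7 (Reduction to $m$ instances).** Let $\Psi$ be tame. For every $D$ and $s<f_D$, there is an $E\in\Delta_{K\times m}$ with $\theta_E=\theta_D$, $f_E>s$, and $Z_E(W)\subseteq Z_D(W)$ for all $W\in\mathcal W$.

**Lemma 8 (Estimating the signature).** There is an estimator $\widehat\theta$, taking countably many values, such that $|\widehat\theta-\theta_D|=O_P(n^{-1/2})$ for every $D$.

*Proof of Theorem 6.* We pass through an intermediate statement.

> $(*)$ There is a probability measure $\mu$ on $\mathcal W$ such that, for all $E\in\Delta_{K\times m}$ and $s<f_E$, the set $\{W:e_E(W)>s\}$ is not $\mu$-null.

**(a) implies $(*)$.** Take $\mu$ from Lemma 4. Suppose that $(*)$ fails for $E$ and $s$. The lemma gives a $D$ with $f_D=f_E>s$ at which the algorithm almost surely never exceeds $s$. This contradicts (a).

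**(b) implies $(*)$.** Give each member of $\mathcal W'$ positive mass.

**$(*)$ implies (c).** Since $\dim\Theta<K^2$, by (T2) it suffices to show that $\dim U_i<\dim\Theta_i$ whenever $\Theta_i\neq\emptyset$. Suppose instead that the two dimensions are equal. By (T3), $U_i$ carries a probability measure $\sigma$ that vanishes on tame sets of smaller dimension.

For $W\in\mathcal W$, a rational $s$, and an open ball $B\subseteq\mathbb R^{K\times L}$ with rational center and radius, let
$$Y(W,B,s)=\{\theta\in\Theta_i:\ \Psi>s\text{ on }\Delta_{K\times L}\cap B\cap A(\theta,W)\}.$$
Let $R$ be the set of pairs $(\theta,W)$ such that, for some such $B$ and $s$, $\theta$ lies in $Y(W,B,s)$ but not in its interior relative to $\Theta_i$. This is a countable union of tame sets, so it is Borel. By (T2), its section at each fixed $W$ is $\sigma$-null. By Fubini's theorem, there is a $\theta\in U_i$ such that $(\theta,W)\notin R$ for $\mu$-almost every $W$.

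Choose an $E$ with signature $\theta$ that is not stable in $\Theta_i$, and an $s<f_E$ for which (1) cannot be met. By increasing $s$, we may assume that it is rational. By $(*)$, there is a $W$ with $e_E(W)>s$ and $(\theta,W)\notin R$.

The tame set $\{C\in Z_E(W):\Psi(C)>s\}$ has positive measure in $A(\theta,W)$. By (T3), it contains a nonempty set $B\cap A(\theta,W)$ with $B$ a rational ball. Thus $\theta\in Y(W,B,s)$. Since $(\theta,W)\notin R$, every $\theta'\in\Theta_i$ close to $\theta$ also lies in $Y(W,B,s)$. So (1) holds for any $C\in B\cap A(\theta,W)$ and small enough $r$, which is a contradiction.

**(c) implies (d).** Fix $D$ and $s<f_D$. Let $i<K^2$ be the largest index with $\theta_D\in\Theta_i$, and take $E$ from Lemma 7. Since $\theta_E\notin\Theta_{i+1}$, $E$ is stable in $\Theta_i$. This gives $W$, $r$ and $C\in Z_E(W)\subseteq Z_D(W)$ satisfying (1) with $\Theta'=\Theta_i$.

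The set $\Theta_{i+1}$ is closed and omits $\theta_D$. So by Lemma 8, with probability tending to 1, the index in (2) equals $i$ and
$$\theta_D\in\widehat\Theta\subseteq\{\theta'\in\Theta_i:|\theta'-\theta_D|<r\}.$$
Let $T_n$ be the tables that Lemma 5 provides for $C$. With probability tending to 1, we also have $E_n\in\mathcal E$ and $|E'T_n-C|<r$ for all $E'\in\mathcal E$.

Each $E'T_n$ lies in $\Delta_{K\times L}\cap A(\theta',W)$ for some $\theta'\in\widehat\Theta$. By (1), $\inf_{E'\in\mathcal E}\Psi(E'T_n)\ge s$. The table $T$ chosen by the algorithm therefore has $\Psi(E_nT)\ge s-1/n$. As $s<f_D$ was arbitrary, (d) follows.

**(d) implies (a) and (b).** Use a CPE algorithm that is $L_1$-consistent at every $D$. This gives (a), and hence $(*)$ with the measure $\mu$ of Lemma 4. The pure algorithm can output only countably many tables, and $W(\widehat h_S)$ is spanned by some of the rows of its table. So $\mu$ is concentrated on a countable family $\mathcal W'$, and $(*)$ gives $\sup_{W\in\mathcal W'}e_E(W)\ge f_E$. The reverse inequality holds because $e_E(W)\le\mathcal P_E^{\rm ess}\le f_E$. $\square$

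**Corollary 9 (Learnability is decidable).** There is a procedure that takes a semi-algebraic measure $\Psi$, given by a formula with rational coefficients, and decides whether a universally consistent algorithm for $\Psi$ exists.

*Proof.* Condition (c) is a first-order sentence about the real field, and it can be written down effectively from the formula for $\Psi$. Such sentences are decidable [20]. $\square$

Tameness cannot be dropped from Theorem 6. Take $K=L=2$. Let $\Psi$ be the probability of predicting 1 when $p_1$ is rational, and the probability of predicting 2 otherwise. Then (b) holds with $\mathcal W'=\{\mathbb R^2\}$. For distributions on a single fixed instance, an algorithm's expected probability of predicting 1 is a polynomial in $p_1$. Consistency would make these polynomials converge pointwise to the indicator of the rationals, which Baire's theorem rules out.

## 5 Consistency for Binary and Constrained Performance Measures

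We now make the condition explicit for binary measures, and then verify Table 1.

### 5.1 Functions of TPR and TNR

Let $K=L=2$. Following [1], write the measure as $\Psi(u,v,p)$, where $u$ is the TPR, $v$ is the TNR, and $p\in(0,1)$ is now the proportion of positives. We set $\Psi=0$ for $p\in\{0,1\}$. The supremum over coins is $c(p)=\sup_{a\in[0,1]}\Psi(a,1-a,p)$.

Consider two conditions. The first says that any classifier can be matched, to arbitrary accuracy, by a coin or by a positive fraction of its own noisy versions.

**Condition N at $p$.** For all $u,v\in[0,1]$,
$$\Psi(u,v,p)\le\max\Big\{c(p),\ \operatorname*{ess\,sup}_{(a,b)\in[0,1]^2}\Psi\big(au+b(1-u),\ 1-a(1-v)-bv,\ p\big)\Big\}.$$

**Condition Q.** There is a countable $Q\subseteq[0,1]$ such that $c(p)=\sup_{a\in Q}\Psi(a,1-a,p)$ for all $p$.

**Theorem 10 (Binary measures).**

1. For Borel $\Psi$ and a given $p$, some algorithm is consistent at all distributions with proportion $p$ if and only if Condition N holds at $p$.
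2. For tame $\Psi$, some algorithm attains $\mathcal P^{\rm ess}_D$ at every $D$ if and only if Condition Q holds.
3. For tame $\Psi$, a universally consistent algorithm exists if and only if Condition Q holds and Condition N holds at every $p$.

*Proof.* Here $\mathcal W$ consists of the coins and $\mathbb R^2$, so $\mathcal P_D^{\rm ess}=\max\{c(p),e_D(\mathbb R^2)\}$.

For part 1, take the distribution on two instances for which predicting positive on exactly the first has rates $(u,v)$. By Lemma 1(3), the right side of Condition N is its essential value. The left side is at most its Bayes value. So Theorem 2 shows that the condition is necessary.

Conversely, assume Condition N, and let $h$ have rates $(u,v)$ under $D$. If $u+v=1$, then a coin has the same rates. Otherwise the noisy versions of $h$ fill a nondegenerate parallelogram in $Z_D(\mathbb R^2)$. In both cases $\mathcal P_D[h]\le\mathcal P_D^{\rm ess}$. Given $p$, there are only two possible signatures, and Lemma 8 identifies the right one with probability tending to 1. Theorem 2(2) now gives consistency.

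For part 2, Condition Q gives condition (b) of Theorem 6, with $\mathcal W'$ consisting of $\mathbb R^2$ and the coins in $Q$. Conversely, apply (b) to distributions supported on one instance. For these, $e_E(\mathbb R^2)=\operatorname{ess\,sup}_a\Psi(a,1-a,p)$. By (T3), this is at most the supremum over rational $a$. So Condition Q holds for the rationals in $[0,1]$ together with the coins in $\mathcal W'$.

Part 3 follows from parts 1 and 2, since the proof of part 1 shows that Condition N makes the essential and Bayes values equal. $\square$

### 5.2 Constraints that a coin satisfies strictly

**Theorem 11 (Consistency under slack).** Let $\Psi$ be tame. Suppose that on each slice $\{C\in\Delta_{K\times L}:C\mathbf 1=p\}$, either $\Psi=0$, or $\Psi=\psi\cdot\mathbf 1(g\le0)$, where $\psi\geq0$ is lower semicontinuous, $g$ is convex and continuous, and $g<0$ at some coin. Then $\Psi$ admits a universally consistent plug-in algorithm.

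*Proof.* Let $C\in Z_D(\mathbb R^L)$ satisfy $\Psi(C)>s\ge0$. Moving $C$ slightly towards the coin gives a point of $Z_D(\mathbb R^L)$ at which $g<0$ and $\psi>s$. Both inequalities persist nearby, so $e_D(\mathbb R^L)>s$ by Lemma 1(1). Thus condition (b) holds for the Bayes value, with $\mathcal W'=\{\mathbb R^L\}$. $\square$

Several constraints can be combined by taking their maximum. The choice $g\equiv-1$ covers lower semicontinuous measures, such as precision, or recall subject to precision $>\alpha$. This proves the positive statements in the first six rows of Table 1. Whenever $\mathcal P^*_D>0$, the learned classifier satisfies the constraints *exactly*, with probability tending to 1.

### 5.3 Multiclass Neyman–Pearson classification

**Theorem 12 (Neyman–Pearson dichotomy).** Let $L=K$, and let $\beta_1,\dots,\beta_{K-1}\in[0,1]$. Let $\Psi$ be the recall of class $K$, subject to recall at least $\beta_k$ on each class $k<K$. A universally consistent algorithm exists if and only if $\sum_k\beta_k<1$. Otherwise, every algorithm has a distribution with Bayes value 1 on which it almost surely scores 0 at every sample size.

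*Proof.* If $\sum_k\beta_k<1$, then a coin satisfies all the constraints strictly, and Theorem 11 applies.

Now suppose $\sum_k\beta_k\ge1$. Take equally likely classes and instances $x_0,\dots,x_K$. Class $K$ sits on $x_K$. Each class $k<K$ puts mass $t$ on $x_0$ and mass $1-t$ on $x_k$.

If some $\beta_k=1$, take $t=0$. The Bayes value is 1, and no feasible classifier ever predicts $K$ at $x_k$.

Otherwise, put $b_k(t)=\max\{\beta_k-1+t,0\}/t$. The sum $\sum_kb_k(t)$ is continuous on $(0,1]$, vanishes near 0, and is at least 1 at $t=1$. Choose $t$ so that it equals 1. A feasible classifier must predict each $k<K$ at $x_0$ with probability at least $b_k(t)$, so it never predicts $K$ there. Using exactly these probabilities at $x_0$, and predicting $k$ at each $x_k$, gives the value 1.

In both cases, feasibility forces one particular entry of the last column of the table to vanish. If the last coordinate is not identically zero on $W$, this is a null event in Lemma 1(3). If it is identically zero, then the recall of class $K$ is 0. So the essential value is 0, and Theorem 2(1) completes the proof. $\square$

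### 5.4 Fixed precision, full recall and exact constraints

For $L=2$, if $\Psi$ vanishes almost everywhere on $Z_D(\mathbb R^2)$, then the essential value is the supremum over coins. This settles the remaining entries of Table 1.

**Recall at precision $\ge\alpha$.** Let the probability of the positive class be $0$ or $\alpha$, each on half of the population. The Bayes value is 1. Feasible classifiers have precision exactly $\alpha$, which is a null event, and no coin is feasible. So the essential value is 0. Condition Q holds with $Q=\{1\}$. Hence, although no algorithm is universally consistent, Algorithm 1 (run with the target $\mathcal P^{\rm ess}$) attains the best possible guarantee at every posterior law.

**Precision at recall 1.** For separable, equally likely classes, the Bayes value is 1. Feasibility is a null event, and the only feasible coin has precision $1/2$.

**Exact demographic parity.** Let the label be a pair (class, group), so that $K=4$. The parity gap is the absolute difference between the two groups' rates of positive predictions. If the groups have different instance distributions, a zero gap is a nontrivial linear equation on $A(\theta_D,\mathbb R^2)$. So no algorithm can be guaranteed to beat a coin. When the four labels are equally likely and determined by $x$, the Bayes value is 1 and the essential value is $1/2$.

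**Matching the class proportion.** Let $\Psi$ be the indicator that the rate of positive predictions equals $p$. Condition N holds because $c(p)=1$. Condition Q fails because the only successful coin has bias $p$. So this measure can be learned when $p$ is known, but not when $p$ must be estimated.

## 6 Conclusions

We have determined the value that learning can guarantee for an arbitrary bounded Borel function of the confusion matrix when the signature is known. We have also characterized the tame measures that admit a universally consistent algorithm. For tame measures, plug-in algorithms are universally consistent whenever any algorithm is, and the only requirement on the class probability estimate is $L_1$-consistency.

These results concern existence. We give no convergence rates, and Step 5 of Algorithm 1 need not be efficient. A characterization for non-tame measures with an unknown signature remains open.

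## Appendix

## A Complete Proofs for Lemmas

Throughout, $B_1,B_2,\dots$ enumerates a countable algebra that generates the Borel sets of $\mathcal X$. A finite signed measure that vanishes on every $B_k$ is zero.

### A.1 Proof of Lemma 1

Convexity and the inclusion $Z_D(W)\subseteq A(\theta_D,W)$ follow from the linearity of $C_D[h]$ in $h$. Take $w^\circ$ in the relative interior of $W\cap\Delta_L$. The affine hull of this polytope is $w^\circ+W_0$. For small $w\in W_0$, the classifier $w^\circ+\mathbf 1_Bw$ has confusion matrix $p(w^\circ)^\top+z(B)w^\top$. These displacements span $V\otimes W_0$, so the interior is nonempty. Every nonempty relatively open subset of such a convex set has positive measure. This proves part 1.

Replacing $h$ by $\mathbf E[h\mid\eta]$ keeps its values in $W\cap\Delta_L$ and preserves $C_D[h]$. This proves part 2.

The map $T\mapsto ET$ is an affine surjection from $(w^\circ+W_0)^m$ onto $A(\theta_E,W)$. It takes the interior of the convex set $(W\cap\Delta_L)^m$ onto the interior of $Z_E(W)$. By Fubini's theorem, a Borel subset of $Z_E(W)$ is null exactly when its preimage in $(W\cap\Delta_L)^m$ is null. This proves part 3. $\square$

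### A.2 Proof of Lemma 3

Write $\mathbb T=\mathbb R/\mathbb Z$, so that $\mathcal X=\mathbb T^2$.

**Step 1: a graph whose translates meet every set of positive measure.** Enumerate the pairs $(I_k,r_k)$, where $I_k\subseteq\mathbb T$ is an open arc with rational endpoints and $r_k\in\mathbb T$ is rational. Choose disjoint, compact, nowhere dense sets $F_k\subseteq I_k$ of positive measure. This can be done inductively, since finitely many such sets leave some subarc of $I_k$ free.

Let $\tau=r_k$ on $F_k$, and $\tau=0$ elsewhere. Let $\kappa$ be the law of $(\tau(s),s)$ for uniform $s\in\mathbb T$. By construction, $\kappa$ has full support in $\mathbb T^2$.

We claim that for every Borel $B$ with $\lambda(B)>0$,
$$\kappa(B-a)>0\quad\text{for $\lambda$-almost every }a. \tag{3}$$
Let $N$ be the set of $a$ at which this fails. By Fubini's theorem,
$$0=\int_N\kappa(B-a)\,d\lambda(a)=\int\lambda\big(N\cap(B-b)\big)\,d\kappa(b).$$
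The last integrand is nonnegative and continuous in $b$. Since $\kappa$ has full support, the integrand vanishes identically. Its $\lambda$-integral is $\lambda(N)\lambda(B)$, so $\lambda(N)=0$.

**Step 2: the distributions.** For $t\in\mathbb T$, put $g_t(x)=x_1-\tau(x_2-t)$. Under $\lambda$, $g_t$ is uniform on $\mathbb T$. The conditional law of $x$ given $g_t=v$ is $\kappa$ translated by $(v,t)$. All expectations below are under $\lambda$, and all conditional expectations use this explicit, jointly measurable version.

Let $q:\mathbb T\to\Delta_K$ be a Borel map that carries the uniform measure to $\nu$, and put $\eta_t=q\circ g_t$. Let $\xi=(t,\xi_1,\xi_2,\dots)$ have independent coordinates, with $t$ uniform on $\mathbb T$ and each $\xi_k$ uniform on $[-1,1]$. Put
$$u_\xi=1+\sum_{k\ge1}2^{-k-1}\xi_k\big(\mathbf 1_{B_k}-\mathbf E[\mathbf 1_{B_k}\mid g_t]\big).$$
Then $u_\xi\in[1/2,3/2]$ and $\mathbf E[u_\xi\mid g_t]=1$. Let $D_\xi$ have marginal density $u_\xi$ and class probability function $\eta_t$. Since $g_t$ remains uniform under $D_\xi$, the posterior law is $\nu$.

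**Step 3: absolute continuity.** Fix $h$, and let $W=W(h)$. Apply (3) to those sets $h^{-1}(O)$ that have positive measure, where $O$ runs over a countable base of $\Delta_L$. For almost every $t$ and then almost every $v$, the support of the conditional law of $h$ given $g_t=v$ contains the support of its unconditional law. The affine hull of the latter support has direction $W_0$. Hence, for such $t$ and $v$,
$$\text{no nonzero }w\in W_0\text{ makes }w^\top h\text{ almost surely constant given }g_t=v. \tag{4}$$

Fix such a $t$. Since $\eta_t$ is a function of $g_t$,
$$C_{D_\xi}[h]=\mathbf E[\eta_th^\top]+\sum_k2^{-k-1}\xi_kM_k,\qquad M_k=\mathbf E\big[\mathbf 1_{B_k}\,\eta_t\,(h-\mathbf E[h\mid g_t])^\top\big].$$
The first term lies in $A(\theta,W)$, and each $M_k$ lies in $V\otimes W_0$.

We show that the $M_k$ span $V\otimes W_0$. Suppose that $G\in V\otimes W_0$ is orthogonal to all of them. Then $\eta_t^\top G\,(h-\mathbf E[h\mid g_t])=0$ almost everywhere. By (4), the vector $G^\top q(v)\in W_0$ is zero for almost every $v$. So $G^\top$ vanishes on $V$, and $G=0$.

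Finally, choose a basis from among the $M_k$, and condition on $t$ and on all the other coefficients $\xi_k$. Then $C_{D_\xi}[h]$ is uniform on a full-dimensional parallelepiped in $A(\theta,W)$. Averaging over the conditioning preserves absolute continuity. $\square$

### A.3 Proof of Lemma 4

Let $o$ collect the sample size, the sample and the internal randomness of the reference run, and let $h_o$ be its output. The subspace $W(h_o)$ is the range of $\int h_oh_o^\top d\lambda$, so it is a Borel function of $o$.

Apply Lemma 3 to the posterior law of $D_0$. Changing $h_o$ on a $\lambda$-null set does not affect its confusion matrix under any $D_\xi$. So by Lemma 1(2), $C_{D_\xi}[h_o]\in Z_{D_0}(W(h_o))$ for all $\xi$ and $o$.

For almost every $o$, the subset of $Z_{D_0}(W(h_o))$ on which $\Psi>s$ is null. By Lemma 3, we then have $\mathbf P_\xi(\Psi(C_{D_\xi}[h_o])>s)=0$. By Fubini's theorem, there is a fixed $\xi$ such that $\Psi(C_{D_\xi}[h_o])\le s$ for almost every $o$.

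For each $n$, the law of a sample of size $n$ from $D_\xi$ is absolutely continuous with respect to the reference law. So the same inequality holds almost surely for samples from $D=D_\xi$. $\square$

### A.4 Proof of Lemma 5

Conditionally on $S_1$, the Cauchy–Schwarz inequality gives
$$\mathbf E|\widehat E-E_n|\le\sqrt{Km_n/\lfloor n/2\rfloor}=o(\rho_n).$$
Also, $E_n$ has row sums $p$ and columns in $V$. Hence $\mathbf P(E_n\in\mathcal E)\to1$.

Write $C=C_D[h]$, with $h$ taking values in $W$, and let $J(x)$ be the cell of $x$. Let the $j$th row of $T_n$ be $\mathbf E_x[h\mid J=j]$. For cells of probability zero, use any point of $W\cap\Delta_L$. Then
$$E_nT_n=\mathbf E_x\big[\eta\,\mathbf E_x[h\mid J]^\top\big]=\mathbf E_x\big[\mathbf E_x[\eta\mid J]\,h^\top\big].$$
Let $c_j$ be any point of the $j$th cell of $\Delta_K$. Then
$$|E_nT_n-C|\le\mathbf E_x\big|\eta-\mathbf E_x[\eta\mid J]\big|\le2\,\mathbf E_x|\eta-c_J|\le2\,\mathbf E_x|\eta-\widehat\eta|+2\delta_n .$$
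This tends to 0 in probability. Finally, every $E'\in\mathcal E$ satisfies
$$|E'T_n-E_nT_n|\le|E'-E_n|\le\rho_n+|\widehat E-E_n|. \qquad\square$$

### A.5 Proof of Lemma 7

We first choose a subspace $W^*$ and a classifier $h$ with values in it.

- If $f$ is the Bayes value, take $W^*=\mathbb R^L$ and any $h$ with $\mathcal P_D[h]>s$.
- If $f$ is the essential value, take $W^*$ with $e_D(W^*)>s$. By (T3), the interior of $\{\Psi>s\}$ in $A(\theta_D,W^*)$ meets $Z_D(W^*)$. Choose $h$ with $C_D[h]$ in this interior.

Next, there is a partition $X_1,\dots,X_K$ of $\mathcal X$, with empty parts allowed, such that the vectors $z(X_k)$ span $V$. To find it, start from the trivial partition. While the span is smaller than $V$, some $z(B)$ lies outside it, and hence so does some $z(B\cap X_k)$. Splitting $X_k$ by $B$ increases the dimension of the span.

The polytope $W^*\cap\Delta_L$ has at most $2^L$ vertices $w_j$, because distinct vertices have distinct supports. Write $h(x)=\sum_ja_j(x)w_j$ with Borel convex weights. Let $E$ have columns $\mathbf E[\eta\,\mathbf 1_{X_k}a_j]$, padded with zero columns to a total of $m$. Its row sums are $p$ and its columns span $V$, so $\theta_E=\theta_D$.

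A table $T$ with rows $T_{kj}\in W$ defines the classifier $\sum_{k,j}\mathbf 1_{X_k}a_jT_{kj}$. This classifier takes values in $W$ and has confusion matrix $ET$ under $D$. Thus $Z_E(W)\subseteq Z_D(W)$ for every $W$.

The choice $T_{kj}=w_j$ shows that $C_D[h]\in Z_E(W^*)$. For the Bayes value, this gives $f_E>s$ directly. For the essential value, it gives $f_E>s$ by Lemma 1(1). $\square$

### A.6 Proof of Lemma 8

The label frequencies estimate $p$ with error $O_P(n^{-1/2})$. The positive semidefinite matrix
$$G=\sum_k2^{-k}z(B_k)z(B_k)^\top$$
has range $V$. Let $\widehat G$ be obtained by replacing each $z(B_k)$ with its empirical counterpart. Then $\mathbf E|\widehat G-G|=O(n^{-1/2})$.

By Weyl's inequality, with probability tending to 1, exactly $\dim V$ eigenvalues of $\widehat G$ exceed $\rho_n$. The smallest positive eigenvalue of $G$ is a fixed positive number. So by the Davis–Kahan theorem, the projection onto the corresponding eigenvectors of $\widehat G$ is within $O_P(n^{-1/2})$ of the projection onto $V$. Rounding all entries of the two estimates to multiples of $1/n$ gives $\widehat\theta$. $\square$
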